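# Exact worst-case ratios of forward and reverse greedy algorithms for nonsupermodular nonsubmodular minimization on matroids of bounded height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karaca, Tihanyi and Kamgarpour proved guarantees for the forward and the reverse greedy algorithm for minimizing an increasing set function over the bases of a matroid, and left their tightness open. We determine how far these guarantees can be improved for functions with submodularity ratio at least $\gamma\in(0,1)$ and curvature at most $\alpha\in[0,1)$. The answer depends on the *height* of the matroid, which measures its longest chain of cyclic flats. For every $K$, we find the exact worst-case ratio of each algorithm on matroids of height at most $K$, and we approach it on partition matroids with $K$ blocks. These ratios improve the known guarantees by $\Theta\big((\gamma(1-\alpha))^K\big)$ for fixed $\gamma$ and $\alpha$. For unrestricted matroids, one family of instances makes both guarantees asymptotically tight at once. In that setting we also find the exact worst case of each algorithm as a function of the normalized optimal value. The reverse worst case is never larger than the forward one, and running both algorithms does not reduce it.

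## 1. Introduction

Task allocation and actuator selection often call for a base of a matroid that minimizes an increasing function $f$ which is neither submodular nor supermodular. The forward greedy algorithm builds a base $S^{\mathsf f}$ from the empty set. The reverse greedy algorithm prunes the ground set $V$ to a base $S^{\mathsf r}$. If $f$ has submodularity ratio $\gamma$ and curvature $\alpha$, and $S^*$ is optimal, then [1, Theorems 1 and 2] give

$$
\frac{f(S^{\mathsf f})-f(\emptyset)}{f(S^*)-f(\emptyset)}\le\frac1{\gamma\beta},\qquad
\frac{f(V)-f(S^{\mathsf r})}{f(V)-f(S^*)}\ge\frac{\beta}{1+(1-\gamma)\beta},\qquad \beta:=1-\alpha. \tag{1}
$$

Finding tight instances is left open in [1].

Better bounds are known for a cardinality constraint. There the reverse ratio is at least $(1-e^{-(1-\gamma)\beta})/(1-\gamma)$ [2, 3], and [4, Theorem 5] gives its exact value for each rank. Il'ev [5] bounds the forward ratio when $\alpha=0$. For general matroids, the reverse bound in (1) is tight when $\alpha=0$ [2]. Applications often lie between these extremes, with a few groups that each have their own budget. The bounds for partition matroids in [6, 7] do not improve on (1) once there are two blocks. Our first aim is to find the exact ratios between the two extremes.

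The two bounds in (1) use different reference values. A comparison in [1, Section 4] finds that each is better in some range of $f(S^*)$, and suggests running both algorithms. Our second aim is to decide whether the true worst cases behave in this way.

We assume $0<\gamma<1$ and $0\le\alpha<1$ throughout. Theorem 1 gives the exact ratios of both algorithms on matroids of height at most $K$, a class that includes all partition matroids with $K$ blocks. Corollary 1 shows that these ratios are strictly better than (1) and converge to it at the rate $(\gamma\beta)^K$. Theorem 2 gives the exact comparison on unrestricted matroids. All worst cases are taken over instances of arbitrary size. They concern the two greedy algorithms only, and for $\alpha=0$ other algorithms are known to beat (1) [8].

Section 2 sets up the problem. Section 3 derives the exact ratios, and Section 4 compares the algorithms.

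## 2. Preliminaries

### 2.1. Properties of set functions and matroids

For $f:2^V\to\mathbb R$, write $\rho_j(S)=f(S\cup j)-f(S)$.

**Definition 1.** An increasing function $f$ is *admissible* if
$$\beta\rho_j(S)\le\rho_j(R)\le\rho_j(S)/\gamma\qquad\text{for all }S\subseteq R\subseteq V,\ j\notin R.$$

In the terminology of [1], the submodularity ratio is at least $\gamma$ and the curvature is at most $\alpha$.

We use standard matroid notions [9] and write $\operatorname{cl}$ for the closure. A *cyclic flat* is a flat that is a union of circuits; see [10].

**Definition 2.** The *height* of a matroid on $V$ is the largest $K$ for which there is a chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_K=V$ in which $Z_1,\dots,Z_{K-1}$ are cyclic flats.

Uniform matroids have height $1$, and paving matroids have height at most $2$. A partition matroid with $K$ blocks has height at most $K$, since its cyclic flats are unions of blocks. Adding a cardinality constraint does not increase the height. The cyclic flats of the dual matroid are the complements of the cyclic flats, so duality preserves the height.

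### 2.2. Problem formulation

The problem is
$$\min\{f(S): S\text{ is a base of }\mathcal M\},\qquad f\text{ admissible}. \tag{2}$$
The forward algorithm repeatedly adds an element that increases $f$ least, subject to independence. The reverse algorithm repeatedly removes an element that decreases $f$ most, subject to the remaining set containing a base. Ties are broken arbitrarily.

Let $\lambda_K^{\mathsf f}$ be the supremum of the first ratio in (1), and let $\lambda_K^{\mathsf r}$ be the infimum of the second. Both range over all runs on instances with height at most $K$ and nonzero denominator.

The following notation lets us treat both algorithms at once.

| | $g(S)$ | $\mathcal N$ | $\preceq$ | $p$ | $q$ | $I$ |
|---|---|---|---|---|---|---|
| forward | $f(S)-f(\emptyset)$ | $\mathcal M$ | $\le$ | $\gamma$ | $\beta$ | $(1,\,1/\gamma]$ |
| reverse | $f(V)-f(V\setminus S)$ | dual of $\mathcal M$ | $\ge$ | $1/\gamma$ | $1/\beta$ | $[e^{-(1-\gamma)\beta},\,1)$ |

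Put $\Delta_j(S)=g(S\cup j)-g(S)$. In both cases $g(\emptyset)=0$, and $f$ is admissible exactly when $g$ is increasing and
$$q\,\Delta_j(S)\preceq\Delta_j(R)\preceq\Delta_j(S)/p\qquad(S\subseteq R,\ j\notin R). \tag{3}$$
Each algorithm builds a base $A$ of $\mathcal N$ by adding a feasible element with $\preceq$-least derivative. Its ratio in (1) is $g(A)/g(O)$, where $O$ is a base of $\mathcal N$ with $\preceq$-least value.

Set
$$\kappa=\frac1p-1,\qquad \sigma=\frac\kappa q,\qquad \phi(r)=\sigma-1+pr-\ln r.$$
We have $p\prec1$, $q\preceq1$ and $\kappa\succ0$. Multiplication by $\kappa$ turns $\preceq$ into $\le$, and $\le$ into $\preceq$. In both cases $\sigma\ge\kappa>\ln(1+\kappa)$. Hence the convex function $\phi$ is positive, since its minimum is $\phi(1/p)=\sigma-\ln(1+\kappa)$.

**Definition 3.** A sequence $r_1,\dots,r_K\in I$ is *balanced* if
$$\phi(r_k)=r_k\,\phi(r_{k-1})\quad(2\le k\le K),\qquad r_1r_2\cdots r_K\preceq\mu:=\frac{1+\phi(r_K)}p, \tag{4}$$
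and the last relation is an equality unless $r_1=1/p$.

**Proposition 1.** *Balanced sequences exist for every $K\ge1$. They satisfy $1\prec r_k\preceq1/p$ and $\ln r_k\preceq\sigma$. Moreover, $r_k\ne1/p$ for $k>1$, and $\ln r_k\ne\sigma$ for $k<K$.*

*Proof.* Let $\psi(r)=\phi(r)/r$. Then
$$\phi'(r)=p-1/r,\qquad \psi'(r)=(\ln r-\sigma)/r^2.$$
Every $r\in I$ satisfies $1\prec r\preceq1/p$ and $\ln r\preceq\sigma$. So $\phi$ and $\psi$ strictly decrease as $r$ moves away from $1$ in $I$, and $\phi(1)=\psi(1)$. The recursion in (4) reads $\psi(r_k)=\phi(r_{k-1})$.

In the forward case $\psi<\phi$ on $I$. The recursion is then $r_k=\Gamma(r_{k-1})$ with $\Gamma=\psi^{-1}\circ\phi$, and we call $r_1$ the *seed*. In the reverse case $\psi>\phi$ on $I$. The recursion is then $r_{k-1}=\Gamma(r_k)$ with $\Gamma=\phi^{-1}\circ\psi$, and the seed is $r_K$.

In both cases $\Gamma:I\to I$ is continuous and increasing, and moves every point strictly toward $1$. Thus $r_1>\dots>r_K$. Together with $\sigma>\ln(1/p)$, this gives the last assertion.

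As the seed tends to $1$, the product in (4) tends to $1$, while $\mu$ tends to $1+\sigma/p\succ1$. If some seed gives equality, we are done. Otherwise, by continuity, the product is $\prec\mu$ for every seed. In the forward case we then take $r_1=1/\gamma$. In the reverse case this alternative is impossible, because the seed $e^\sigma$ gives $\mu=e^\sigma\ge r_1\cdots r_K$. ∎

## 3. Greedy algorithms

### 3.1. The exact ratios and the performance guarantee

**Theorem 1.** *Let $0<\gamma<1$, $0\le\alpha<1$ and $K\ge1$. For either algorithm, let $r_1,\dots,r_K$ be a balanced sequence. The worst-case ratio of that algorithm on matroids of height at most $K$ is*
$$\lambda_K=\frac{\mu-1}\kappa=1+\frac{\phi(r_K)}{1-p}.$$
*This value is approached on partition matroids with $K$ blocks, however ties are broken.*

We prove the guarantee here and construct the instances in Section 3.2.

Fix a run $s_1,\dots,s_m$ on $\mathcal N$ and a base $O$ of $\mathcal N$. Write $S^t=\{s_1,\dots,s_t\}$, $A=S^m$ and $\Delta_t=\Delta_{s_t}(S^{t-1})$. We may assume that all derivatives $\Delta_j(S)$ with $j\notin S$ are positive. Indeed, adding $\varepsilon|S|$ to $g$ preserves (3) and the run, and we can let $\varepsilon\to0$ at the end.

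The first lemma replaces the ordering property in [1, Lemma 1]. It is the only place where the height is used.

**Lemma 1.** *Suppose $\mathcal N$ has height at most $K$. There are times $0=t_0\le t_1\le\dots\le t_K=m$ and a partition of $O\setminus A$ into possibly empty sets $P_1,\dots,P_K$ such that:*

1. *$|P_k|=|E_k|$, where $E_k=\{t: t_{k-1}<t\le t_k,\ s_t\notin O\}$;*
2. *every element of $P_k$ is a feasible choice at every iteration $t\le t_k$.*

*Proof.* Let $\tau(j)$ be the least $t$ with $j\in\operatorname{cl}(S^t)$. Then $j$ is feasible at iterations $1,\dots,\tau(j)$. Call $t\ge1$ *critical* if $t=m$ or if $t=\tau(j)$ for some $j\notin A$. Let $c_1<\dots<c_h=m$ be the critical times.

For $1\le k<h$, let $Z_k$ be the union of the circuits contained in $\operatorname{cl}(S^{c_k})$, and put $Z_0=\emptyset$. These sets are nested. For $k\ge1$, the set $Z_k$ is a cyclic flat that does not contain $s_m$. An element $j\notin A$ with $\tau(j)=c_k$ lies in a circuit of $S^{c_k}\cup j$, so $j\in Z_k\setminus Z_{k-1}$. Hence $h\le K$.

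For $k\le h$, put $P_k=\{o\in O\setminus A:\tau(o)=c_k\}$. Since $O$ is independent, $|O\cap\operatorname{cl}(S^{c_k})|\le c_k$. Therefore
$$|P_1|+\dots+|P_k|\le|S^{c_k}\setminus O|,$$
with equality for $k=h$. For $k<h$, let $t_k\le c_k$ be the least $t$ with $|S^t\setminus O|=|P_1|+\dots+|P_k|$. Finally, put $t_k=m$ for $k\ge h$ and $P_k=\emptyset$ for $k>h$. ∎

We call the iterations in $(t_{k-1},t_k]$ *phase $k$*. Let $O_k$ consist of $P_k$ and the elements of $O$ chosen in phase $k$. Give each $o\in O$ a deadline: $d(o)=t_k$ if $o\in P_k$, and $d(o)=t$ if $o=s_t$. Let $\ell_t$ be the $\preceq$-largest of $\Delta_1,\dots,\Delta_t$.

If $t\le d(o)$, the greedy rule gives $\ell_t\preceq\Delta_o(S^{t'-1})$ for some $t'\le t$. By (3), for every $R\not\ni o$,
$$\Delta_o(R)\succeq q\,\ell_t\qquad\text{if }t\le d(o)\text{ and }R\supseteq S^{t-1}, \tag{5}$$
$$\Delta_o(R)\succeq q\,\Delta_o(\emptyset)\succeq pq\,\ell_{d(o)}. \tag{6}$$

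With $Q_k=O_1\cup\dots\cup O_k$ and $B_0=0$, define
$$\theta_k=g(Q_k)-g(Q_{k-1}),\qquad G_k=g(S^{t_k})-g(S^{t_{k-1}}),\qquad z_k=q\sum_{o\in O_k}\ell_{d(o)},$$
$$b_k=\theta_k+B_{k-1},\qquad B_k=b_k+\kappa G_k-z_k.$$
Informally, each greedy choice can distort the derivatives of the elements of $O$ by a limited amount. The quantity $|B_k|$ accounts for the amount still unused after phase $k$.

**Lemma 2.** *For every $k$ and every $r\in I$,*
$$pz_k\preceq\theta_k,\qquad B_k\succeq0,\qquad B_k\le(\sigma-1-\ln r)z_k+rb_k. \tag{7}$$

*Proof.* The first relation follows by summing (6). We prove the other two by induction on $k$. If phase $k$ is empty, then $z_k=0$ and $B_k=b_k=B_{k-1}\succeq0$. Since $r\succ1$, we have $(r-1)b_k\ge0$, as required.

Now let $t$ be in phase $k$, and put
$$D=\sum_{i<t,\ s_i\notin O}\Delta_i,\qquad y_t=\sum_{i\in E_k,\ i<t}\Delta_i.$$
As in [2, 3], we estimate the value of a union in two ways:
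$$D+q\sum_{o\in Q_k}\ell_{\min(t,d(o))}\ \preceq\ g(S^{t-1}\cup Q_k)\ \preceq\ g(Q_k)+D/p. \tag{8}$$
For the left side, add $s_1,\dots,s_{t-1}$ and then the rest of $Q_k$, and apply (5) to each element of $Q_k$. For the right side, add $S^{t-1}\setminus O$ to $Q_k$ in greedy order. Since $Q_k\supseteq S^{t-1}\cap O$, each $s_i$ is added to a superset of $S^{i-1}$, so (3) applies.

The elements of $Q_{k-1}$ contribute $\sum_{j<k}z_j$ to the left side of (8). Also, $D\le\sum_{j<k}G_j+y_t$. It follows that
$$q\sum_{o\in O_k}\ell_{\min(t,d(o))}\preceq b_k+\kappa y_t.$$
Let $L=\ell_{t_k}$. For $o\in O_k$ we have $\ell_{\max(t,d(o))}\preceq L$, and hence $\ell_{\min(t,d(o))}\succeq\ell_t\ell_{d(o)}/L$. Therefore
$$z_k\,\ell_t/L\preceq b_k+\kappa y_t. \tag{9}$$
Taking $t=t_k$ gives
$$z_k\preceq b_k+\kappa\sum_{t\in E_k}\Delta_t\preceq b_k+\kappa G_k, \tag{10}$$
so $B_k\succeq0$.

Because $|P_k|=|E_k|$, we have $z_k/q\succeq G_k+\sum_{t\in E_k}(L-\Delta_t)$. Multiplying by $\kappa$ gives
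$$\kappa G_k\le\sigma z_k-H,\qquad H:=\sum_{t\in E_k}\kappa(L-\Delta_t),$$
where every term of $H$ is nonnegative. By the definition of $B_k$, it remains to prove
$$H\ge z_k\ln r-(r-1)b_k. \tag{11}$$

If $b_k\succeq z_k$, then $(r-1)b_k\ge(r-1)z_k\ge z_k\ln r$, so (11) holds.

Suppose $b_k\prec z_k$. Then $b_k>0$. In the forward case this follows from (9) at the first iteration of the phase, and in the reverse case $b_k>z_k>0$. For $t\in E_k$, put $u_t=b_k+\kappa y_t$. By (10), the consecutive steps from $u_t$ to $u_t+\kappa\Delta_t$ cover the segment from $b_k$ to $z_k$.

Whenever $u_t\prec z_k$, relation (9) and $\Delta_t\preceq\ell_t$ give $L/\Delta_t\succeq z_k/u_t\succ1$. For these $t$,
$$\kappa(L-\Delta_t)\ge|\kappa\Delta_t|\cdot|z_k/u_t-1|.$$
The function $|z_k/u-1|$ decreases as $u$ moves from $b_k$ to $z_k$. Hence
$$H\ge\int_{b_k}^{z_k}\Big(\frac{z_k}u-1\Big)du=z_k\ln\frac{z_k}{b_k}-z_k+b_k.$$
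Now (11) follows from $\ln x\le x-1$ with $x=rb_k/z_k$. ∎

*Proof of Theorem 1, the guarantee.* Put $x_k=r_{k+1}\cdots r_K$, with $x_K=1$. By (4), for $1\le k\le K$,
$$x_k\phi(r_k)=\phi(r_K)=p\mu-1,\qquad x_{k-1}\preceq x_0\preceq\mu.$$
Take $r=r_k$ in (7) and multiply by $x_k$. Since $\sigma-1-\ln r_k=\phi(r_k)-pr_k$, we obtain
$$x_kB_k-x_{k-1}B_{k-1}+z_k\ \le\ \mu\theta_k-(\mu-x_{k-1})(\theta_k-pz_k)\ \le\ \mu\theta_k. \tag{12}$$
The last step holds because both factors are $\succeq0$.

Summing over $k$ gives $B_K+\sum_kz_k\le\mu\,g(O)$. The left side equals $g(O)+\kappa g(A)$. Thus $g(A)\preceq\frac{\mu-1}{\kappa}\,g(O)$. ∎

### 3.2. Worst-case instances and the rate of convergence

The construction uses product terms like those in the tight examples of [2, 3]. To match Lemma 2, the early choices in a block distort the derivatives in that block, and the later choices distort those in the next block.

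*Proof of Theorem 1, tightness.*

**Step 1: numbers that give equality in (12).** Start with $z_1=1$ and $B_0=0$. Define
$$B_k=(\sigma-\ln r_k)z_k,\qquad b_k=\frac{z_k}{r_k},\qquad z_{k+1}=\frac{B_k}{1/r_{k+1}-p}\quad(k<K).$$
By Proposition 1, every $z_k$ is positive and $B_k\succeq0$. Put $\theta_1=b_1$ and $\theta_k=pz_k$ for $k\ge2$. Then $b_k=\theta_k+B_{k-1}$, and the last relation in (7) is an equality at $r=r_k$.

Also, $(\mu-x_{k-1})(\theta_k-pz_k)=0$ for every $k$. For $k=1$ this is the final condition in Definition 3. Thus (12) holds with equality, and
$$B_K+\sum_kz_k=\mu\sum_k\theta_k. \tag{13}$$

**Step 2: a differential equation.** Let
$$U_k=\sum_{j\le k}\frac{z_j-\theta_j}\kappa,\qquad J_k=[U_{k-1},U_k],\qquad Y_k=U_k+\frac{B_k}\kappa.$$
Writing $|\cdot|$ for length, we have $0<|J_k|\le\theta_k$. By (13), $Y_K=\frac{\mu-1}\kappa\sum_k\theta_k$. The function
$$\zeta_k(y)=\theta_k+\kappa\,\big|[0,y]\cap J_k\big|$$
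is Lipschitz and takes values between $\theta_k$ and $z_k$. Since $\theta_k\preceq b_k\preceq z_k$, the point $Y_{k-1}$ lies in $J_k$, and $\zeta_k(Y_{k-1})=b_k$.

Consider
$$\dot y=\zeta_k(y)/q,\qquad y(0)=Y_{k-1}. \tag{14}$$
Along the solution, $\zeta_k(y(s))=b_ke^{\sigma s}$ until $s=(\ln r_k)/\sigma\le1$, when $y=U_k$. After that the speed is $z_k/q$. Hence
$$y(1)=U_k+\Big(1-\frac{\ln r_k}\sigma\Big)\frac{z_k}q=Y_k.$$

**Step 3: the instance.** Let $n$ be large. Put $n_k=n^{K+1-k}$ in the forward case and $n_k=n^k$ in the reverse case. Block $k$ is a disjoint union $A_k\cup O_k$ with $|A_k|=|O_k|=n_k$, and its capacity is $n_k$. This partition matroid is its own dual. Write $A=\bigcup_kA_k$ and $O=\bigcup_kO_k$.

Let $m_k=1+(n_k-1)q$. Put $m_k'=m_k+1$ in the forward case and $m'_k=m_k-1$ in the reverse case. Define $h_k(0)=0$ and $h_k(i)=(1+(i-1)q)/m_k$ for $1\le i\le n_k$, so that $h_k(n_k)=1$.

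Assign consecutive intervals $W_a$, starting at $0$, to the elements of $A_1$, then to those of $A_2$, and so on. If $a\in A_k$ and $W_a$ starts at $y_a$, give it length $\zeta_k(y_a)/m'_k$. With $W(S)=\bigcup_{a\in S\cap A}W_a$, set
$$g(S)=|W(S)|+\sum_{k=1}^Kh_k(|S\cap O_k|)\,\Big(\theta_k+\kappa\,|W(S)\cap J_k|\Big).$$

For $a\in A\setminus S$,
$$\Delta_a(S)=|W_a|+\kappa\sum_kh_k(|S\cap O_k|)\,|W_a\cap J_k|.$$
This is $\preceq$-nondecreasing in $S$ and lies between $|W_a|$ and $|W_a|/p$.

For $o\in O_k\setminus S$, the derivative $\Delta_o(S)$ is a product of two factors. The first is $1/m_k$ if $S\cap O_k=\emptyset$, and $q/m_k$ otherwise. The second is $\theta_k+\kappa|W(S)\cap J_k|$, which is $\preceq$-nondecreasing in $S$ and lies between $\theta_k$ and $\theta_k/p$.

Thus $g$ is increasing and satisfies (3). The corresponding admissible function is $f=g$ in the forward case and $f(S)=g(V)-g(V\setminus S)$ in the reverse case.

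**Step 4: the run.** All derivatives in block $k$ are $\Theta(1/n_k)$, uniformly in $S$. For large $n$, the algorithm therefore fills the blocks in the order $1,\dots,K$.

Suppose it is filling block $k$ and its current set $S$ is contained in $A$. Let $a$ be the element of $A_k\setminus S$ with the leftmost interval. Then $W(S)$ covers $[0,y_a)$. For every $o\in O_k$,
$$\Delta_a(S)=\frac{\zeta_k(y_a)}{m'_k}\prec\frac{\zeta_k(y_a)}{m_k}\preceq\Delta_o(S).$$
By induction, every run returns $A$.

The interval endpoints in block $k$ are Euler iterates for the equation in (14). There are $n_k$ steps of size $q/m'_k$, and their total duration tends to $1$. Convergence of Euler's method and induction on $k$ give $g(A)=|W(A)|\to Y_K$.

Since $g(O)=\sum_k\theta_k$, we obtain $g(A)/g(O)\to(\mu-1)/\kappa$. Replacing $O$ by an optimal base can only make the ratio worse, and the guarantee bounds it from the other side. ∎

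For $K=1$, the balanced sequences are $r_1=1/\gamma$ and $r_1=e^\sigma$. They give
$$\lambda_1^{\mathsf f}=\frac1{\gamma\beta}+1+\frac{\ln\gamma}{1-\gamma},\qquad \lambda_1^{\mathsf r}=\frac{1-e^{-(1-\gamma)\beta}}{1-\gamma}.$$
The second value is the bound of [2, 3]. For larger $K$, the values can be found by bisection on the seed. For example, $\gamma=1/2$ and $\alpha=0$ give the following rounded values.

| | $K=1$ | $K=2$ | $K=3$ | bound (1) |
|---|---|---|---|---|
| $\lambda_K^{\mathsf f}$ | 1.614 | 1.786 | 1.887 | 2 |
| $\lambda_K^{\mathsf r}$ | 0.787 | 0.722 | 0.691 | 0.667 |

The reverse case also describes ordinary greedy maximization of $g$. For $\alpha=0$, it gives the exact greedy ratio for increasing submodular functions of total curvature at most $1-\gamma$ on partition matroids with $K$ blocks.

The capacity-dependent bounds in [6, Theorem 1] and [7, Theorem 3] hold under weaker assumptions on the function. In our setting they are at most $\beta$ times the smallest capacity divided by the total capacity. With two or more blocks this is at most $\beta/2$, which is below the bound in (1). In contrast, Theorem 1 improves on (1) for every $K$.

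**Corollary 1.** *For every $K\ge1$, both differences*
$$\frac1{\gamma\beta}-\lambda_K^{\mathsf f}\qquad\text{and}\qquad\lambda_K^{\mathsf r}-\frac\beta{1+(1-\gamma)\beta}$$
*are positive. Both are $\Theta((\gamma\beta)^K)$ as $K\to\infty$, with constants depending on $\gamma$ and $\alpha$.*

*Proof.* The recursion gives $r_1\cdots r_K=\phi(r_K)/\psi(r_1)$. Whenever this product equals $\mu$, we have
$$\psi(r_1)=\phi(r_K)/\mu=p-1/\mu. \tag{15}$$

In the forward case, the difference equals $(\phi(1)-\phi(r_K))/(1-\gamma)>0$. Either $r_1=1/\gamma$, or (15) and $\mu\ge1/\gamma$ give $\psi(r_1)\le\gamma\psi(1)$. So the seed stays away from $1$, uniformly in $K$.

In the reverse case (15) always holds, and it gives
$$1/\mu=1-\sigma+\psi(1)-\psi(r_1)>1-\sigma.$$
The difference equals $\big((1-\sigma)^{-1}-\mu\big)/(1-\gamma)>0$. Since $(1-\sigma)(1+\gamma\sigma)=1+(1-\gamma)^2\beta(1-\gamma\beta)>1$, we have
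$$\frac{1+\phi(r_K)}p=\mu<\frac1{1-\sigma}<1+\gamma\sigma=\frac{1+\phi(1)}p.$$
So again the seed stays away from $1$.

In both cases the map $\Gamma$ from Proposition 1 extends smoothly to $1$, with $\Gamma(1)=1$ and $\Gamma'(1)=\gamma\beta$. Every orbit converges to $1$, and its distances $e_k$ from $1$ satisfy $e_{k+1}/e_k=\gamma\beta+O(e_k)$. The errors decay geometrically and are summable, so $e_k=\Theta((\gamma\beta)^k)$. By monotonicity of $\Gamma$, this estimate is uniform over seeds that stay away from $1$.

Finally, $\phi'(1)\ne0$ and $\psi'(1)\ne0$. The two differences are therefore of order $r_K-1$ and $1-r_1$, respectively. Each of these is the distance from $1$ after $K-1$ applications of $\Gamma$ to the seed. ∎

## 4. Comparison of the worst cases

We now allow all matroids. Normalize $f(\emptyset)=0$ and $f(V)=1$, and write $F^*=f(S^*)$. Define
$$\Lambda^{\mathsf f}(F)=\min\Big\{\frac F{\gamma\beta},\ \ 1-\beta+\frac{\beta F}\gamma,\ \ 1-\gamma\beta(1-F)\Big\},$$
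$$\Lambda^{\mathsf r}(F)=\min\Big\{\frac F{\gamma\beta},\ \ 1-\frac{\beta(1-F)}{1+(1-\gamma)\beta}\Big\}.$$
The graph of $\Lambda^{\mathsf f}$ is the polygonal line through $(0,0)$, $C_1$, $C_2$ and $(1,1)$, where
$$C_1=\Big(\frac{\gamma\beta}{1+\beta},\frac1{1+\beta}\Big),\qquad C_2=\Big(\frac\gamma{1+\gamma},\,1-\frac{\gamma\beta}{1+\gamma}\Big).$$
The graph of $\Lambda^{\mathsf r}$ is the polygonal line through $(0,0)$, $C_1$ and $(1,1)$. The two functions agree for $F\le\gamma\beta/(1+\beta)$, and $\Lambda^{\mathsf r}<\Lambda^{\mathsf f}$ strictly between that value and $1$.

**Theorem 2.** *Let $0<\gamma<1$ and $0\le\alpha<1$. Every normalized instance of (2) satisfies*
$$f(S^{\mathsf f})\le\Lambda^{\mathsf f}(F^*),\qquad f(S^{\mathsf r})\le\Lambda^{\mathsf r}(F^*).$$
*For each $F\in[0,1]$, there are two sequences of normalized instances on partition matroids with $F^*\to F$. Along the first, $f(S^{\mathsf f})\to\Lambda^{\mathsf f}(F)$. Along the second, both algorithms return the same base, and its value tends to $\Lambda^{\mathsf r}(F)$.*

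*Proof.* **Upper bounds.** Use the notation of Section 3.1, with $O$ optimal and $K$ the height of the matroid. Let $D=\sum_{s_t\notin O}\Delta_t$ and $w=g(A\cup O)$. Lemma 1 and (5) give $w-g(A)\succeq qD$. As in (8), $w-g(O)\preceq D/p$. Since $g(V)\ge w$ and $pq\preceq1$,
$$g(V)-g(A)\succeq pq\,\big(g(V)-g(O)\big).$$
This gives the third term of $\Lambda^{\mathsf f}$ and the first term of $\Lambda^{\mathsf r}$. The first term of $\Lambda^{\mathsf f}$ and the second term of $\Lambda^{\mathsf r}$ are the bounds (1).

For the remaining forward term, list $A\cup O$ as $s_1,\dots,s_m$ followed by $O\setminus A$. The increments of the elements of $O$ in this list sum to $w-D$. Deleting the other elements leaves each of these increments at least $\gamma$ times as large. Hence $F^*\ge\gamma(w-D)$, and
$$f(S^{\mathsf f})\le w-\beta D\le(1-\beta)w+\beta F^*/\gamma\le1-\beta+\beta F^*/\gamma.$$

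**Instances.** Take the partition matroid of Section 3.2 with $n_k=n^{K+1-k}$. Fix $\eta\in[0,1-\gamma\beta)$ and let $\kappa=1/\gamma-1$. If $\eta>0$, add a coloop $e$, that is, an element belonging to every base. Put $u_0=1$, $v_{K+1}=0$ and, for $1\le k\le K$,
$$u_k=\min\Big\{1,\frac{|S\cap A_k|}{n_k-\alpha}\Big\},\qquad v_k=\frac{\beta|S\cap O_k|+\alpha\,\mathbf 1[S\cap O_k\ne\emptyset]}{n_k-1}.$$
Before normalization, the objective is
$$f(S)=\sum_{k=1}^K\Big(u_k+v_k\big(\gamma+(1-\gamma)u_{k-1}\big)+\eta\,\mathbf 1[e\in S]\,(1+\kappa u_k)\Big).$$

The increments of $u_k$ equal $1/(n_k-\alpha)$, except that the last is $\beta$ times this. The increments of $v_k$ equal $\beta/(n_k-1)$, except that the first is $1/(n_k-1)$. The derivatives of $f$ on $A_k$ and on $O_k$ are these increments multiplied, respectively, by
$$1+(1-\gamma)v_{k+1}+\eta\kappa\,\mathbf 1[e\in S]\qquad\text{and}\qquad\gamma+(1-\gamma)u_{k-1}.$$
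Both multipliers are nondecreasing in $S$. The first lies between $1$ and $1+\kappa(\gamma\beta+\eta)+o(1)$, which is at most $1/\gamma$ for large $n$. The second lies in $[\gamma,1]$. The derivative of $e$ is nondecreasing and lies in $[\eta K,\eta K/\gamma]$. So $f$ is admissible.

For large $n$, the forward algorithm fills the blocks in the order $1,\dots,K$ and takes $e$ last. Inductively, $u_{k-1}=1$ and $v_{k+1}=0$ while it fills block $k$. An element of $A_k$ then costs at most $1/(n_k-\alpha)$, whereas a first element of $O_k$ costs $1/(n_k-1)$, which is larger. The algorithm therefore selects $A_k$ in every block.

If $\eta=0$, the reverse algorithm treats the blocks in the order $K,\dots,1$. Inductively, again $u_{k-1}=1$ and $v_{k+1}=0$ while it treats block $k$. Removing a first element of $A_k$ saves $\beta/(n_k-\alpha)$. Removing an element of $O_k$ saves at least $\beta/(n_k-1)$, which is larger. So the reverse algorithm also returns $A$.

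Let $n\to\infty$ and then $K\to\infty$. Omitting $e$ when $\eta=0$, we get
$$\frac1K\big(f(O\cup e),\,f(A\cup e),\,f(V)\big)\to\big(\gamma\beta+\eta,\ 1+\eta/\gamma,\ 1+\beta+\eta/\gamma\big). \tag{16}$$
After division by the third coordinate, the first two give $C_1$ when $\eta=0$. They trace the segment toward $C_2$ as $\eta\to1-\gamma\beta$.

Adding a loop with an additive weight moves the normalized pair along the segment toward $(0,0)$. Adding a coloop with an additive weight moves it toward $(1,1)$. Neither affects the other choices of either algorithm. We thus approach every point of both graphs, using only $\eta=0$ for $\Lambda^{\mathsf r}$.

It remains to check the optimal values. The base containing $O$ gives $\limsup F^*\le F$. The upper bounds give $\liminf F^*\ge F$, since $\Lambda^{\mathsf f}$ and $\Lambda^{\mathsf r}$ are continuous and strictly increasing. ∎

With $\eta=0$, the instances in (16) make both inequalities in (1) asymptotically tight at once. Theorem 2 also shows that keeping the better of the two outputs has worst case exactly $\Lambda^{\mathsf r}$, the same as the reverse algorithm alone.

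In our normalization, the forward bound in (1) is better than the reverse bound exactly when $F^*<\gamma\beta/(1+\beta)$. This is the shaded region in [1, Figure 1]. In that region the true worst cases coincide. For $\gamma\beta/(1+\beta)<F^*<1$, the reverse worst case is strictly better.

These conclusions need matroids of unbounded height, as the last example shows.

**Proposition 2.** *On uniform matroids, the supremum of $\dfrac{f(S^{\mathsf r})-f(\emptyset)}{f(S^*)-f(\emptyset)}$ over admissible functions is $1/(\gamma\beta)$.*

*Proof.* The upper bound is in Theorem 2. For the lower bound, let $V$ be the disjoint union of $A$, $O$ and $Z$, with $|A|=|O|=n\ge3$ and $|Z|=n^3$. Take rank $n$ and
$$f(S)=\frac{\min\{|S\cap A|,\,n-\alpha\}}\beta+\Big(1+\frac1n\Big)|S\cap Z|+\Big(1+\frac2n\Big)|S\cap O|\Big(\gamma+(1-\gamma)\frac{|S\cap Z|}{n^3}\Big).$$
The derivatives on $A$ decrease from $1/\beta$ to $1$. Those on $O$ and $Z$ are nondecreasing and grow by a factor of at most $1/\gamma$. So $f$ is admissible.

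While $A\cup Z$ is intact, removing an element of $O$ saves $1+2/n$. Removing an element of $Z$ always saves an amount in $[1+1/n,\,1+2/n)$. Removing a first element of $A$ saves $1$. The algorithm therefore removes $O$, then $Z$, and returns $A$. Finally, $f(A)/f(O)=(n-\alpha)/(\gamma\beta(n+2))\to1/(\gamma\beta)$. ∎

Thus, relative to $f(\emptyset)$, the forward algorithm has a strictly better worst-case ratio than the reverse algorithm on matroids of height at most $K$. By Corollary 1, its advantage is $\Theta((\gamma\beta)^K)$. We leave open the analogues of $\Lambda^{\mathsf f}$ and $\Lambda^{\mathsf r}$ for a fixed height.
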